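# The optimal complexity of nearly quadratic convex minimization: a variable metric method based on conjugate directions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Conjugate directions minimize a convex quadratic function of $N$ variables with $O(N)$ gradients in total, while a general convex function can require order $N$ gradients for every digit of accuracy. In [20], the repeated BNS update and corrections for conjugacy are used when the matrix $S^TY$ is nearly symmetric. We determine what such near symmetry is worth when it holds globally, with relative error $\delta$, for a strictly convex differentiable function. For $\delta$ bounded away from one, we construct a full-memory variable metric method which, given $\delta$ and a bound on the initial error, reduces this bound by a factor $\varepsilon$ with

$$O\big(N+\log(1/\varepsilon)/\Gamma(\delta N)\big),\qquad \Gamma(\nu)=\log(2+\nu)\,\log(1+1/\nu),$$

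evaluations, plus a start-up term that is doubly logarithmic in the scaling of the problem. Apart from that term, no deterministic method is better by more than a constant factor. Thus the cost of a digit is bounded exactly when $\delta=O(1/N)$, and it is $\Theta(N/\log N)$ for every fixed $\delta\in(0,1)$. For strictly convex polynomials of fixed degree, $O(N+N\log(1/\varepsilon)/\log N)$ evaluations suffice, whatever the coefficients.

**Keywords:** Unconstrained minimization, variable metric methods, conjugate directions, repeated BNS update, oracle complexity, convex polynomials

## 1 Introduction

We consider the problem

$$\min f(x):\ x\in\mathcal R^N,\qquad N\ge3,$$

for a strictly convex differentiable function $f$. The cost of a method is its number of *evaluations*, each of which returns $f$ and $g=\nabla f$ at one point.

Two extreme cases are classical. A quadratic function can be minimized exactly with $O(N)$ evaluations, however badly it is conditioned. A general convex function needs order $N\log(1/\varepsilon)$ evaluations at high accuracy [14]. Variable metric (VM) methods are designed in the belief that the first case says something about functions which are only close to quadratic.

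Vlček and Lukšan [20] turn this belief into a test. They measure the deviation from a quadratic function by the asymmetry $s_i^Ty_j-s_j^Ty_i$ of the steps $s_i$ and gradient differences $y_i$. When it is small, they correct the steps for conjugacy and repeat the BNS update [6] infinitely many times. Their convergence theorem assumes uniform convexity and a bounded Hessian, and it draws no benefit from small asymmetry. We ask what small asymmetry alone can guarantee.

In Section 2 we define the affine-invariant class $\mathcal F_\delta$ of functions whose relative asymmetry is at most $\delta$. Quadratic functions have $\delta=0$, and $\delta=1$ imposes no restriction. For $0<\delta<1$ the Hessian may be singular or unbounded. A problem consists of $f\in\mathcal F_\delta$, a point $x_0$ and a number $\Delta>0$ with

$$f(x_0)-f^*\le\Delta,\qquad \Omega^{-1}\le\frac{f(x_0+u)-f(x_0)-g(x_0)^Tu}{\Delta}\le\Omega\quad\text{for }|u|=1,\tag{1.1}$$

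where $f^*=\min f$ and $\Omega$ describes the initial scaling. The task is to evaluate $f$ at a point $x$ with $f(x)-f^*\le\varepsilon\Delta$, where $0<\varepsilon\le1/2$.

For $0<\delta\le\bar\delta<1$ we give a method which knows $\delta$ and $\Delta$ and needs at most

$$C\Big(N+\frac{\log(1/\varepsilon)}{\Gamma(\delta N)}+N\log\Big(1+\frac{\delta\log\Omega}{\log N}\Big)\Big),\qquad\Gamma(\nu)=\log(2+\nu)\log\Big(1+\frac1\nu\Big),\tag{1.2}$$

evaluations, where $C$ depends only on $\bar\delta$. We also prove that for $\Omega\ge8N$ the first two terms are necessary for every deterministic method. Hence (1.2) is the exact order of the deterministic complexity for $8N\le\Omega\le N^{3/\delta}$. The cost of one digit depends only on the product $\delta N$:

| Range | Order of evaluations per digit |
|---|---|
| $\delta N\le1/2$ | $1/\log(1/(\delta N))$ |
| $\delta N\ge2$ | $\delta N/\log(\delta N)$ |
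| $\delta\in(0,1)$ fixed | $N/\log N$ |

The best earlier bound we know for the whole class is that of cutting-plane methods, $O(N\log(N\Omega/\varepsilon))$, see [14, 17]. The tight bounds in [17] concern classes defined by Lipschitz, smoothness and strong convexity constants in a given norm. The global superlinear rates for BFGS-type methods in [9, 11] require strong convexity and a Lipschitz Hessian. Convex polynomials were shown to be minimizable in polynomial time in [19] by the ellipsoid method, whose number of steps depends on the size of the coefficients. Our bound for polynomials counts evaluations rather than bit operations, and it does not depend on the coefficients.

Section 3 describes the level sets of functions in $\mathcal F_\delta$. In Section 4 we use conjugate directions and the repeated BNS update to build a matrix whose quality does not depend on the scaling. Section 5 shows how much progress one such matrix supports. The method is stated in Section 6, the bound (1.2) is proved in Section 7, and the lower bound in Section 8.

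We write $|\cdot|$ for the Euclidean norm, $|v|_B=(v^TBv)^{1/2}$, and $\preceq$ for the semidefinite order. Logarithms are natural. In Sections 3–7 we assume $f\in\mathcal F_\delta$ with $0<\delta\le\bar\delta<1$, and positive constants $c,C,C_0,\dots$ depend only on $\bar\delta$. Throughout,

$$\nu=\delta N,\qquad\mu=2+\nu,\qquad\eta=\delta\log N .$$

## 2 Nearly quadratic functions

For two points $x,x_+$ let $s=x_+-x$, $y=g(x_+)-g(x)$ and $b=s^Ty$. Let $V(x_+,x)=f(x_+)-f(x)-g(x)^Ts$ be the Bregman distance. Then $b=V(x,x_+)+V(x_+,x)$, and we set

$$E(x,x_+)=V(x,x_+)-V(x_+,x)=(g(x)+g(x_+))^Ts-2(f(x_+)-f(x)).$$

The class $\mathcal F_\delta$ consists of the strictly convex differentiable functions on $\mathcal R^N$ which satisfy

$$|E(x,x_+)|\le\delta\,b\qquad\text{for all }x,x_+ .\tag{2.1}$$

Conditions of this kind appear as a positive symmetry coefficient in [3] and as the engulfing property in the theory of the Monge–Ampère equation [8]. The next lemma shows that (2.1) expresses the near symmetry of $S^TY$.

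**Lemma 2.1.** *For points $x_0,x_1,x_2$, let $s_i,y_i,b_i$ correspond to $(x_i,x_{i+1})$, and let $b$ correspond to $(x_0,x_2)$. If $f\in\mathcal F_\delta$, then*

$$|s_0^Ty_1-s_1^Ty_0|\le\delta\,(b_0+b_1+b).\tag{2.2}$$

*Conversely, a strictly convex differentiable function satisfying (2.2) for all triples belongs to $\mathcal F_{3\delta}$.*

**Proof.** Direct expansion gives $E(x_0,x_1)+E(x_1,x_2)-E(x_0,x_2)=s_1^Ty_0-s_0^Ty_1$, which proves (2.2). For the converse, let $\delta'=\sup|E|/b\le1$ and take $x_1=(x_0+x_2)/2$. Then $b_0+b_1=b/2$, and the same identity yields $\delta'\le\delta'/2+3\delta/2$. □

The test in [20] compares the left side of (2.2) with $(b_0b_1)^{1/2}$, which is more restrictive.

**Lemma 2.2.** *Inequality (2.1) is preserved by sums and affine substitutions. It holds*

*(a) with $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, if $P\preceq\nabla^2f\preceq\kappa P$ for some positive definite $P$;*

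*(b) with $\delta$ equal to the largest zero of the Legendre polynomial of degree $r$, if $f$ is a convex polynomial of degree at most $2r$;*

*(c) with some $\delta<1$ depending only on $r>1$, if $f(x)=\sum_i|a_i^Tx-c_i|^r$.*

**Proof.** The first assertion is immediate. For $\varphi(t)=f(x+ts)$ we have

$$b=\int_0^1\varphi''(t)\,dt,\qquad E=\int_0^1(2t-1)\varphi''(t)\,dt.\tag{2.3}$$

In case (a), splitting the integral according to the sign of $\pm(2t-1)-\delta$ gives $\pm E-\delta b\le s^TPs\,[\kappa(1-\delta)^2-(1+\delta)^2]/4=0$.

In case (b), the Gauss quadrature with $r$ nodes is exact for both integrals, its weights are positive and $\varphi''\ge0$. (A similar use of quadrature occurs in [1].)

In case (c) it suffices to consider $|x|^r$ on $\mathcal R$. The ratio $|E|/b$ is continuous and less than one for $x\ne x_+$. It is invariant under scaling and tends to zero as $x_+/x\to1$. Compactness completes the proof. □

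## 3 Level sets and local norms

Let $p=2/(1+\delta)$, $q=2/(1-\delta)$ and $\gamma=q-1$. Since $E=b-2V(x_+,x)$, condition (2.1) gives

$$pV(x_+,x)\le b\le qV(x_+,x),\qquad V(x,x_+)\le\gamma V(x_+,x).\tag{3.1}$$

The following properties are known in qualitative form, cf. [8]. We need their dependence on $\delta$.

**Lemma 3.1.** *Let $\omega=2^q\gamma-2p+1$, so that $1\le\omega\le1+C\delta$. Then*

*(a) for $v\ne0$, the derivative of $\log V(x+tv,x)$ with respect to $\log t$ lies in $[p,q]$;*

*(b) $V(x-v,x)\le\omega V(x+v,x)$;*

*(c) $V(z,x)\le C\,(V(z,w)+V(x,w))$ for all $x,z,w$.*

**Proof.** Let $\varphi(t)=V(x+tv,x)$. The value of $b$ for the pair $(x,x+tv)$ is $t\varphi'(t)$, so (a) follows from (3.1). Assertion (b) follows from

$$\varphi(-1)+(2p-1)\varphi(1)\le\varphi(-1)-\varphi(1)+2\varphi'(1)=V(x-v,x+v)\le2^qV(x,x+v)\le2^q\gamma\,\varphi(1).$$

For (c) we may translate and subtract an affine function, so that $w=0$, $f(0)=0$ and $g(0)=0$. Then

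$$V(z,x)\le V(z,x)+V(-z,x)=f(z)+f(-z)+2V(0,x)\le(1+\omega)f(z)+2\gamma f(x).\qquad\square$$

By (a), $f$ grows superlinearly and has a unique minimizer $x^*$.

A *frame* is a pair $(\bar x,\Delta)$ with $\Delta>0$ and $f(\bar x)-f^*\le\Delta$. When working in a frame, as we do until the end of Section 5, we replace $f$ by $(f(\bar x+\cdot)-f^*)/\Delta$. Thus

$$\bar x=0,\qquad f^*=0,\qquad f(0)\le1.$$

Our procedures use only gradients and differences of function values, so they do not need $f^*$. Put

$$h(v)=V(v,0),\qquad y(v)=\nabla h(v)=g(v)-g(0).$$

Let $\|\cdot\|$ be the norm with unit ball $\{v:\max(h(v),h(-v))\le1\}$, and let $\|\cdot\|_*$ be its dual norm. On the unit sphere $1/\omega\le h\le1$. Therefore

$$\omega^{-1}\min(\|v\|^p,\|v\|^q)\le h(v)\le\max(\|v\|^p,\|v\|^q).\tag{3.2}$$

**Lemma 3.2.** *There are constants $C_0,C_1\ge1$ with the following properties.*

*(a) If $f(x),f(x')\le\theta\le1$, then $\|x-x'\|\le C_0\theta^{1/q}$. In particular, $f(x)\le1$ implies $\|x\|\le C_0$.*

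*(b) If $\|x\|\le C_0+1$ and $\|v\|\le1$, then $\|g(x)\|_*\le C_1$ and $C_1^{-1}\|v\|^q\le V(x+v,x)\le C_1\|v\|^p$.*

*(c) If $h(s)\ge1$, then $\tilde y=y(s)/s^Ty(s)$ satisfies $s^T\tilde y=1$ and $\|\tilde y\|_*\le1$.*

**Proof.** Let $\|x\|\le r$ and $\|v\|=1$. By Lemma 3.1(c) with $w=0$ and by (3.2), $V(x+v,x)$ is bounded above in terms of $r$ and $\bar\delta$. The same lemma gives, for $t\ge r+1$,

$$(t-r)^p/\omega\le h(x+tv)\le C\big(V(x+tv,x)+V(0,x)\big)\le C\big(t^qV(x+v,x)+\gamma h(x)\big).$$

Choosing $t$ large, we obtain a positive lower bound for $V(x+v,x)$ in terms of $r$ and $\bar\delta$.

Since $h(x^*)\le\gamma V(0,x^*)\le\gamma$, we have $\|x^*\|\le C$. The lower bound and Lemma 3.1(a) now give

$$f(x)=V(x,x^*)\ge c\min(\|x-x^*\|^p,\|x-x^*\|^q),$$

which proves (a). The bounds for $V$ in (b) follow in the same way with $r=C_0+1$. Moreover, $g(x)^Tv\le f(x+v)=V(x+v,x^*)\le C$ by Lemma 3.1(c).

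Finally, if $h(s)\ge1$ and $\|v\|\le1$, then $y(s)^T(v-s)\le h(v)-h(s)\le0$. This proves (c). □

### 3.1 Approximation by an ellipsoid

For small $\delta$ the local norm is almost Euclidean. The middle part of the next proof is a finite-dimensional form of Kwapień's theorem [12], cf. also [7].

**Lemma 3.3.** *Let $\eta\le1$. There is a positive definite matrix $P$ with*

$$\|v\|^2\le v^TPv\le(1+C\eta)\|v\|^2.\tag{3.3}$$

*For $\|x\|,\|v\|\le r$ it satisfies*

$$|V(x+v,x)-v^TPv|\le C_r\eta,\qquad\|y(v)-2Pv\|_*\le C_r\eta,\tag{3.4}$$

*where $C_r$ depends only on $r$ and $\bar\delta$.*

**Proof.** For vectors of bounded norm, (3.2), (3.1) and (2.2) give, respectively,

$$h(v)=\|v\|^2+O(\delta),\qquad y(v)^Tv=2h(v)+O(\delta),\qquad y(u)^Tv=y(v)^Tu+O(\delta).$$

Here (2.2) is applied to the triple $u,0,v$, and its right side is bounded using Lemma 3.1(c). Consequently

$$2h(u\pm v)=y(u\pm v)^Tu\pm y(u\pm v)^Tv+O(\delta)=(y(u)\pm y(v))^T(u\pm v)+O(\delta),$$

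that is,

$$h(u\pm v)=h(u)+h(v)\pm y(u)^Tv+O(\delta).\tag{3.5}$$

Adding the two relations and using the homogeneity of the norm, we find for all $u,v$

$$\|u+v\|^2+\|u-v\|^2\le e^{C\delta}\,(2\|u\|^2+2\|v\|^2).$$

Replacing $u,v$ by $u+v,u-v$ gives the reverse inequality with the factor $e^{-C\delta}$.

By induction on $k$, for $2^k$ vectors and independent random signs, $\mathbb E\|\sum\pm v_i\|^2$ is within a factor $e^{Ck\delta}$ of $\sum\|v_i\|^2$. The same holds for standard Gaussian coefficients, as we see by conditioning on their absolute values.

Let $\mathcal K$ be the convex hull of $\{vv^T:\|v\|=1\}$. By Carathéodory's theorem, each $X\in\mathcal K$ is a convex combination of at most $N^2$ such matrices. Hence a centered Gaussian vector $Z$ with covariance $X$ satisfies $e^{-C'\eta}\le\mathbb E\|Z\|^2\le e^{C'\eta}$. It follows that for $t=e^{3C'\eta}$ the compact convex sets $\mathcal K$ and $t\mathcal K$ are disjoint. Separating them, we obtain a symmetric $P$ with

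$$\max_{X\in\mathcal K}\operatorname{Tr}PX<t\min_{X\in\mathcal K}\operatorname{Tr}PX.$$

Since $t>1$, the minimum is positive. Normalizing it to one gives (3.3).

Now $h(v)=v^TPv+O(\eta)$ on bounded sets, because $\delta\le\eta$. Relation (3.5) says that $V(u+v,u)=h(v)+O(\delta)$, and it also gives $y(u)^Tv=2u^TPv+O(\eta)$. This proves (3.4). □

## 4 The repeated BNS update with conjugate directions

Let $A=S^TY$, and let $R$ and $D$ be its upper triangular and diagonal parts. The BNS update [6] of a matrix $H^I$ is

$$H_+=SR^{-T}DR^{-1}S^T+(I-SR^{-T}Y^T)H^I(I-YR^{-1}S^T).$$

By Theorem 3.1 in [20], if the spectral radius of $AR^{-1}-I$ is less than one, the infinitely repeated update converges, and $H^I$ enters the limit only through the term $(I-SA^{-T}Y^T)H^I(I-YA^{-1}S^T)$. With $N$ pairs this term vanishes, so the limit forgets $H^I$.

For a non-quadratic function we cannot expect to make $A$ diagonal. We can make it upper triangular, by choosing each step orthogonal to the preceding gradient differences, as in the projection methods discussed in [18]. Then $AR^{-1}-I=0$, the first update already gives the limit, and $H_+^{-1}=YD^{-1}Y^T$. We scale the gradient differences so that $D=I$.

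**Procedure 4.1** *(Conjugate directions)*

*Given:* a frame and a positive definite matrix $\hat B$. Perform (i)–(iii) for $i=1,\dots,N$, and then (iv).

(i) Choose $v_i$ with $|v_i|_{\hat B}=1$ and $v_i^T\tilde y_j=0$ for $j<i$. Set $t_i:=1$.

(ii) Compute $\ell=\log h(t_iv_i)-\eta$. If $|\ell|>\eta$, set $t_i:=t_i\exp(-2\ell/(p+q))$ and repeat (ii).

(iii) Set $s_i:=t_iv_i$ and $\tilde y_i:=y(s_i)/s_i^Ty(s_i)$.

(iv) Set $S:=[s_1,\dots,s_N]$, $Y:=[\tilde y_1,\dots,\tilde y_N]$ and return $B:=YY^T$.

**Lemma 4.1.** *Procedure 4.1 uses at most*

$$C\sum_{i=1}^N\Big(1+\log\Big(1+\frac{\delta\,|\log h(v_i)|}{\log N}\Big)\Big)\tag{4.1}$$

*evaluations. The matrix $S^TY$ is upper triangular with unit diagonal, and*

$$1\le\|s_i\|\le\omega e^{2\eta}\le\omega N^2,\qquad\|\tilde y_i\|_*\le1.\tag{4.2}$$

**Proof.** By Lemma 3.1(a), each repetition of (ii) multiplies $|\ell|$ by at most $(q-p)/(q+p)=\delta$. After two repetitions, $|\ell|/\eta\le1+\delta|\log h(v_i)|/\log N$. Since $\delta\le\bar\delta$, this gives (4.1). The form of $S^TY$ follows from (i) and (iii). At termination $1\le h(s_i)\le e^{2\eta}$, so (4.2) follows from (3.2) and Lemma 3.2(c). □

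### 4.1 Corrections of the matrix

The matrix $B$ can still be much too small in some directions. We correct it only when such a direction is about to be used. Similar rank-one corrections are used for rounding convex bodies [10, 15]. Set

$$\sigma=(1-\bar\delta)/4,\qquad M=2\mu^{\sigma/2}.$$

**Procedure 4.2** *(Test of a direction)*

*Given:* the current matrix $B$ and a vector $d$.

(i) If $d=0$, accept $d$ and return. Otherwise set $s:=d/(M|d|_B)$.

(ii) If $h(s)\le1$, accept $d$. Otherwise reject $d$ and set $B:=B+\tilde y\tilde y^T$, where $\tilde y=y(s)/s^Ty(s)$.

By (3.2), an accepted direction satisfies

$$\|d\|\le\omega M|d|_B.\tag{4.3}$$

**Theorem 4.1.** *Let Procedure 4.1 be followed by any sequence of tests. Then at most $CN$ directions are rejected, and at all times*

$$v^TBv\le\beta\|v\|^2\quad\text{for all }v,\qquad\beta=C_2\,\mu\log\mu\ge1.\tag{4.4}$$

*If $\nu\le1$, then for the matrix returned by Procedure 4.1 all eigenvalues of $P^{-1}B$ lie within $C\nu$ of one.*

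**Proof.** At a rejection, $\|\tilde y\|_*\le1$ by Lemma 3.2(c), and $\tilde y^TB^{-1}\tilde y\ge(s^T\tilde y)^2/s^TBs=M^2$. Thus $\det B$ is multiplied by at least $1+M^2$.

(i) Let $\eta\le1$, and use coordinates in which $P=I$. We follow the function $\psi(B)=\operatorname{Tr}B-N-\log\det B\ge0$ of Byrd and Nocedal [5].

By (4.2) and Lemma 3.3, $|s_i|=1+O(\eta)$ and $|y(s_i)-2s_i|\le C\eta$. Also $s_i^Ty(s_i)\ge1$ by (3.1). Hence $|\tilde y_i-s_i|\le C\eta$. Since $\det S^TY=1$, Hadamard's inequality gives $\det YY^T\ge\prod|s_i|^{-2}$. Using $\log t\le t-1$ and $s_i^T\tilde y_i=1$, we obtain

$$\psi(YY^T)\le\sum_i\big(|\tilde y_i|^2+|s_i|^2-2\big)=\sum_i|\tilde y_i-s_i|^2\le C\eta^2N.\tag{4.5}$$

A rejection increases the trace by at most one, because $|\tilde y|\le\|\tilde y\|_*$ by (3.3). It increases $\log\det B$ by at least $\log5$. Therefore $\psi$ decreases by more than $1/2$, and there are at most $CN$ rejections.

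Every eigenvalue $\lambda$ of $B$ satisfies $\lambda-1-\log\lambda\le C\eta^2N$, and so $\lambda\le C(1+\eta^2N)$. We have $\eta^2N=\nu\eta\log N$. If $\delta\le N^{-1/2}$, then $\eta\log N\le C$. Otherwise $\eta\log N\le\log N\le2\log\nu$. In both cases (4.4) follows from (3.3).

If $\nu\le1$, then $\eta\le1$ and $\eta^2N\le\nu^2$, so (4.5) gives the last assertion.

(ii) Let $\eta>1$. Then $\nu>N/\log N\ge\sqrt N$, which implies $M^2\ge4N^{\sigma/2}$ and $N\le2\nu\log\nu$. After $m$ rejections, $\det S^TBS\ge M^{2m}$ and $v^TBv\le(N+m)\|v\|^2$. By (4.2), the diagonal entries of $S^TBS$ are at most $(N+m)\omega^2N^4$. Hadamard's inequality yields

$$\frac mN\log\big(4N^{\sigma/2}\big)\le\log(\omega^2N^5)+\log\Big(1+\frac mN\Big)\le\log(\omega^2N^5)+\frac mN .$$

Thus $m\le CN$, and $N+m\le C\mu\log\mu$ proves (4.4). □

## 5 Reduction of the function value

One matrix costs $O(N)$ evaluations, so we use it for another $O(N)$ evaluations before replacing it. Brent [4] balanced costs in a similar way for locally convergent Newton-type methods.

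### 5.1 Accelerated steps

The next procedure is Nesterov's accelerated method in the linear coupling form [2], with Hölder smoothness treated as in [16]. The difference is that the metric is corrected during the run, without a restart. For $0<\theta\le1$ set

$$K=\Big\lceil\big(900\,C_0^2C_1^2\,\omega^2M^2\beta\,\theta^{-2\delta}\big)^{1/(2-\delta)}\Big\rceil,\tag{5.1}$$

$$\tau=6/K,\qquad\rho^2=\beta C_0^2\theta^{1-\delta},\qquad\alpha=\tau\rho^2/\theta,\qquad\lambda=\tau\alpha .$$

Then $\tau<1$, and substitution gives

$$25\,\lambda\,\omega^2M^2C_1^2\,(K/\theta)^\delta\le1.\tag{5.2}$$

**Procedure 5.1** *(Halving of the error bound)*

*Given:* the current matrix $B$, a number $\theta$ and a point $u_0$. Set $G_0:=0$, perform (i)–(iii) for $k=0,\dots,K-1$, and return $u_K$.

(i) Set $z_k:=u_0-\alpha B^{-1}G_k$ and test $z_k-u_k$. If it is rejected, repeat (i).

(ii) Set $x_k:=u_k+\tau(z_k-u_k)$, $g_k:=g(x_k)$, $d_k:=-B^{-1}g_k$ and test $d_k$. If it is rejected, go to (i).

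(iii) Let $u_{k+1}$ be whichever of $u_k$ and $x_k+\lambda d_k$ has the smaller function value. Set $G_{k+1}:=G_k+g_k$.

**Lemma 5.1.** *If $f(u_0)\le\theta\le1$, then $f(u_K)\le\theta/2$. The procedure uses at most $4K$ evaluations, plus three for each rejection.*

**Proof.** The count is immediate, and the procedure terminates by Theorem 4.1. Let $B_k$ be the matrix with which iteration $k$ is completed, and put $B_K=B_{K-1}$. Define

$$\Phi_k=\tfrac\alpha2\,G_k^TB_k^{-1}G_k,\qquad n_k^2=g_k^TB_k^{-1}g_k.$$

The values of $f$ at $x^*$ and at all $u_k$ are at most $\theta$. By Lemma 3.2(a), (4.4) and $2/q=1-\delta$, any two of these points are at $B$-distance at most $\rho$. We prove by induction that

$$\tau\sum_{i<k}f(u_i)+\frac\tau2\Phi_k\le3\theta\qquad(k\le K),\tag{5.3}$$

$$f(u_{k+1})\le f(x_k)-\frac\lambda2n_k^2+\frac\theta K\qquad(k<K).\tag{5.4}$$

Suppose that (5.4) holds for all indices $i<k$. Convexity and $B_{i+1}\succeq B_i$ give

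$$f(x_i)\le(1-\tau)f(u_i)+\tau g_i^T(z_i-x^*),\qquad\Phi_{i+1}\le\Phi_i-g_i^T(z_i-u_0)+\frac\alpha2n_i^2.$$

Combining these with (5.4) and $\lambda=\tau\alpha$, we get

$$f(u_{i+1})-f(u_i)+\tau f(u_i)+\tau(\Phi_{i+1}-\Phi_i)\le\tau g_i^T(u_0-x^*)+\theta/K.$$

We sum over $i<k$ and use $G_k^T(u_0-x^*)\le\Phi_k/2+\rho^2/\alpha=\Phi_k/2+\theta/\tau$. This proves (5.3).

Now let $k<K$. By (5.3), $|z_k-u_0|_{B_k}^2=2\alpha\Phi_k\le12\rho^2$, so $|z_k-u_k|_{B_k}\le5\rho$. From (4.3) and (5.2) we obtain

$$\|x_k-u_k\|\le5\tau\omega M\rho=5\omega M(\lambda\theta)^{1/2}\le1.$$

Thus Lemma 3.2(b) applies at $x_k$. Since $d_k$ was accepted, $\|d_k\|\le\omega Mn_k$. Hence $n_k^2=-g_k^Td_k\le C_1\omega Mn_k$, and $r=\|\lambda d_k\|$ satisfies

$$r\le\lambda\omega Mn_k\le\lambda C_1\omega^2M^2\le1.$$

If $C_1r^p>\theta/K$, then $r^{p-2}<(C_1K/\theta)^\delta$, because $(2-p)/p=\delta$. In every case, therefore,

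$$V(x_k+\lambda d_k,x_k)\le C_1r^p\le\frac\theta K+C_1^2\Big(\frac K\theta\Big)^\delta r^2\le\frac\theta K+\frac\lambda2n_k^2$$

by (5.2). Since $\lambda g_k^Td_k=-\lambda n_k^2$, this proves (5.4) and completes the induction.

The values $f(u_i)$ are nonincreasing, so (5.3) with $k=K$ gives $6f(u_K)\le3\theta$. □

### 5.2 Quasi-Newton steps

When $\delta N$ is small, no corrections are needed.

**Lemma 5.2.** *There is a constant $\nu_0\in(0,1/4]$ with the following property. If $\nu\le\nu_0$ and $B$ is returned by Procedure 4.1, then $N$ steps $x_+=x-\frac12B^{-1}g(x)$, started at $0$, end at a point with $f\le\nu^{N/4}$.*

**Proof.** Let $f(x)\le1$. For small $\nu_0$, Lemma 3.2, (3.3) and Theorem 4.1 show that $\|x_+-x\|$ and $\|x^*-x\|$ are at most a constant $r$. By (3.4) and Theorem 4.1, $V(x+v,x)=(1+O(\nu))\,v^TBv$ for $\|v\|=1$.

By Lemma 3.1(a), this extends to $\nu^N\le\|v\|\le r$ with relative error $O(\nu\log(1/\nu))$. For $\|v\|<\nu^N$, both $V(x+v,x)$ and $v^TBv$ are at most $C\nu^N$. Hence, for $\|v\|\le r$,

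$$|V(x+v,x)-v^TBv|\le\zeta\,v^TBv+\xi,\qquad\zeta=C\nu\log(1/\nu),\quad\xi=C\nu^N.$$

Put $n^2=g(x)^TB^{-1}g(x)$. Taking $v=x_+-x$ and $v=x^*-x$, we obtain

$$f(x_+)\le f(x)-\frac{1-\zeta}4n^2+\xi,\qquad0\ge f(x)-\frac{n^2}{4(1-\zeta)}-\xi .$$

Therefore $f(x_+)\le2\zeta f(x)+2\xi$. For small $\nu_0$ we have $2\zeta\le\nu^{1/2}\le1/2$ and $4\xi\le\nu^{N/2}$. Then all iterates satisfy $f\le1$, and the last one satisfies $f\le2\nu^{N/2}\le\nu^{N/4}$. □

## 6 Implementation

The method works in cycles. Each cycle builds a new matrix and reduces the error bound by a factor $e^{-\Lambda}$, where

$$\Lambda=\begin{cases}\frac N4\log(1/\nu)&\text{if }\nu\le\nu_0,\\ J\log2&\text{if }\nu>\nu_0,\end{cases}\qquad J=\Big\lceil\frac{\sigma\log_2\mu}{2\delta}\Big\rceil .$$

We have

$$\Lambda\ge cN\,\Gamma(\nu),\qquad\delta\Lambda\le C\log N.\tag{6.1}$$

For $\nu\le\nu_0$ these follow from $\Gamma(\nu)\le2\log(1/\nu)$ and $\nu\log(1/\nu)\le1$. For $\nu>\nu_0$ they follow from $\Gamma(\nu)\le(\log\mu)/\nu$ and $\mu\le N+2$.

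**Algorithm 6.1**

*Data:* $\delta\le\bar\delta$, a point $x_0$, a bound $\Delta\ge f(x_0)-f^*$ and an accuracy $\varepsilon$.

*Step 0: Start.* Set $\bar x:=x_0$, $\bar\Delta:=\Delta$ and $\hat B:=I$.

*Step 1: New matrix.* In the frame $(\bar x,\bar\Delta)$, compute $B$ by Procedure 4.1. Store a copy as $\hat B$ for the next cycle.

*Step 2: Minimization.* Work in the same frame. If $\nu\le\nu_0$, take the $N$ steps of Lemma 5.2. Otherwise apply Procedure 5.1 with $\theta=2^{-j}$, $j=0,\dots,J-1$. The first call starts at the center of the frame. Each later call inherits the point and the corrected matrix from the preceding one.

*Step 3: New frame.* Let $\bar x$ be the point obtained, and set $\bar\Delta:=e^{-\Lambda}\bar\Delta$. If $\bar\Delta\le\varepsilon\Delta$, return $\bar x$. Otherwise go to Step 1.

The algorithm does not use $\Omega$. The directions $v_i$ and the inverse of $B$ can be obtained with $O(N^3)$ arithmetic operations per cycle, and a correction of $B^{-1}$ takes $O(N^2)$ operations. Thus the storage and the average work per evaluation are both $O(N^2)$.

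## 7 Global convergence

It remains to show that poor scaling affects only the first cycle.

**Lemma 7.1.** *In every cycle except the first, Procedure 4.1 uses at most $CN$ evaluations.*

**Proof.** We mark quantities from the preceding cycle by primes, so that $\hat B=Y'Y'^T$. Lemma 3.2, applied in the old frame at the new center, gives $ce^\Lambda\le h(v)\le Ce^\Lambda$ for $\|v\|'=1$. By (3.2) and $p\ge1$,

$$c\|v\|'\le\|v\|\le Ce^\Lambda\|v\|'\qquad\text{for all }v.\tag{7.1}$$

Since $1=|Y'^Tv_i|\le\sqrt N\|v_i\|'$, it follows that $\log\|v_i\|\ge-C\log N$.

Let $W=[v_1,\dots,v_N]$. The matrix $Y^TW$ is triangular with diagonal entries $1/t_i$, and

$$Y^TW=(Y^TS')\,(Y'^TS')^{-1}\,(Y'^TW).$$

The last factor has unit columns, and the middle factor has determinant one. By (4.2) and (7.1), the entries of the first factor are at most $Ce^\Lambda N^2$ in absolute value. Hadamard's inequality gives $\prod_it_i^{-1}\le(Ce^\Lambda N^3)^N$. Since $\|v_i\|=\|s_i\|/t_i$, we obtain

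$$\sum_i\log\|v_i\|\le CN(\Lambda+\log N).$$

In view of the lower bound for each term, the same estimate holds for $\sum_i|\log\|v_i\||$. By (3.2), it also holds for $\sum_i|\log h(v_i)|$. The assertion now follows from (4.1), $\log(1+t)\le t$ and (6.1). □

**Theorem 7.1.** *Let $N\ge3$, $0<\delta\le\bar\delta<1$ and $0<\varepsilon\le1/2$. Let $f\in\mathcal F_\delta$ satisfy (1.1). Then Algorithm 6.1 returns a point $x$ with $f(x)-f^*\le\varepsilon\Delta$, and its number of evaluations is bounded by (1.2).*

**Proof.** By Lemmas 5.1 and 5.2, every pair $(\bar x,\bar\Delta)$ is a frame, so the output has the required accuracy. By (6.1), the number of cycles is at most $1+\log(1/\varepsilon)/(cN\Gamma(\nu))$.

In the first cycle $|\log h(v_i)|\le\log\Omega$. By (4.1), the cost of its Step 1 is covered by the first and last terms of (1.2). In later cycles, Step 1 costs at most $CN$ by Lemma 7.1.

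We show that Step 2 also costs at most $CN$. This is clear for $\nu\le\nu_0$. Otherwise, all values of $\theta$ in Step 2 satisfy $\theta^{-2\delta}\le\mu^\sigma$. Since $2-\delta\ge1+4\sigma$, formula (5.1) gives

$$K\le C\big(\mu^{1+2\sigma}\log\mu\big)^{1/(1+4\sigma)}\le C\mu/\log\mu .$$

There are $J\le C(\log\mu)/\delta$ calls of Procedure 5.1, and by Theorem 4.1 they contain at most $CN$ rejections altogether. Their total cost is therefore at most $C\mu/\delta+CN=CN(\mu/\nu+1)\le C'N$. □

**Corollary 7.1.** *Let $f$ be a strictly convex polynomial of degree at most $2r$ in $N\ge3$ variables, and let a bound $\Delta\ge f(x_0)-f^*$ be given. For $0<\varepsilon\le1/2$, a point with $f(x)-f^*\le\varepsilon\Delta$ can be found with at most*

$$C_r\Big(N+\frac N{\log N}\log\frac1\varepsilon\Big)$$

*evaluations, where $C_r$ depends only on $r$.*

**Proof.** By Lemma 2.2(b), we can take $\delta=\bar\delta\in[1/2,1)$ depending only on $r$. Then $\Gamma(\delta N)\ge c(\log N)/N$. The polynomial $t\mapsto h(tv_i)$ is determined by $2r$ evaluations. Part (ii) of Procedure 4.1 can be run on this interpolant, with one further evaluation at $s_i$. This removes the last term of (1.2). □

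## 8 The lower bound

A single quadratic function can resist a method for only $O(N)$ evaluations. We therefore construct a function which turns into a new difficult quadratic function whenever the method has finished with the preceding one. Condition (2.1) limits how quickly this change can occur.

All constants in this section are absolute. Let $k=\lfloor(N-1)/2\rfloor\ge N/4$. For $\vartheta\in(0,1)$, let $(1+\vartheta)^2T$ be the tridiagonal matrix with diagonal $(1,1+\vartheta^2,\dots,1+\vartheta^2,1)$ and off-diagonal entries $-\vartheta$. With $\sqrt\kappa=(1+\vartheta)/(1-\vartheta)$, Gershgorin's theorem and direct multiplication give

$$\kappa^{-1}I\preceq T\preceq I,\qquad(T^{-1})_{ij}=\sqrt\kappa\,\vartheta^{|i-j|}.\tag{8.1}$$

The next lemma is Nemirovsky's rotation argument [13].

**Lemma 8.1.** *Suppose that a deterministic rule chooses $k$ vectors successively and, after each choice, receives the product of that vector with a matrix $Q$. Then there is an orthogonal $U$ with $Ue_1=e_1$ such that, for $Q=UTU^T$, all chosen vectors are orthogonal to $u=Ue_{2k+1}$. Moreover,*

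$$u^TQ^{-1}e_1=\sqrt\kappa\,\vartheta^{2k},\qquad u^TQ^{-1}u=e_1^TQ^{-1}e_1=\sqrt\kappa.\tag{8.2}$$

**Proof.** We choose the columns of $U$ successively, starting with $u_1=e_1$. When the $i$-th vector is presented, we add orthonormal columns $u_{2i},u_{2i+1}$ so that this vector lies in the span of $u_1,\dots,u_{2i}$. Since $T$ is tridiagonal, its product with $Q$ depends only on the columns already chosen. Relations (8.2) follow from (8.1). □

### 8.1 Nested quadratic functions

Take $\vartheta=\nu/(1+\nu)$, so that $\sqrt\kappa=1+2\nu$. Let $\zeta=c_0\delta$, where $c_0<1/2$ is a small constant fixed in Lemma 8.2. Fix a smooth nondecreasing function $\Xi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $\rho$, $\chi$, $\xi$ and $a$ by

$$\log\frac1{2\rho}=1+\frac{C_3\log\kappa}\zeta,\qquad\chi(r)=\kappa^{-\Xi(\log r/\log2\rho)},\qquad\xi=\frac{\zeta\rho}\kappa,\qquad a=\xi\vartheta^N.$$

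Then $\chi=1/\kappa$ on $[0,2\rho]$ and $\chi=1$ on $[1,\infty)$. The first two derivatives of $\log\chi$ with respect to $\log r$ are $O(\zeta/C_3)$. Thus, for a large constant $C_3$,

$$|r\chi'(r)|+|r^2\chi''(r)|\le\zeta\chi(r).\tag{8.3}$$

For $Q=UTU^T$, put $W=(\kappa Q-I)/(\kappa-1)$, so that $0\preceq W\preceq I$. Define

$$\hat Q(r)=W+\chi(r)(I-W),\qquad F(z)=\tfrac12z^T\hat Q(|z|)z-\xi\,\Xi(2-|z|/\rho)\,e_1^Tz.$$

The function $F$ is smooth and equals $|z|^2/2$ for $|z|\ge1$. For $|z|\le\rho$ it equals $|z-z^*|_Q^2/2$ plus a constant, where $z^*=\xi Q^{-1}e_1$. Its value and gradient at $z$ depend on $U$ only through $Qz$.

By (8.3), the terms of $\nabla^2F$ containing derivatives of $\chi$ have norm at most $C\zeta\chi$. The Hessian of the last term of $F$ has norm at most $C\xi/\rho=C\zeta/\kappa$. Since $\hat Q(r)\succeq\chi(r)I\succeq I/\kappa$, we have

$$(1-C\zeta)\hat Q(|z|)\preceq\nabla^2F(z)\preceq(1+C\zeta)\hat Q(|z|).\tag{8.4}$$

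Fix a deterministic method, a point $x_0$ with $|x_0|=2$, and $\Delta=6$. We construct functions $f_j$, invertible affine maps $z_j(x)$ and ellipsoids $\mathcal E_j=\{x:|z_j(x)|\le1\}$ with two properties:

- On $\mathcal E_j$, the function $f_j$ equals $a^{2j}|z_j(x)|^2/2$ plus a constant.
- None of the first $jk$ points at which the method evaluates $f_j$ lies in the interior of $\mathcal E_j$.

We start with $f_0(x)=|x|^2/2$ and $z_0(x)=x$. Given $f_j$, set

$$f_{j+1}(x)=f_j(x)+a^{2j}\Big(F(z_j(x))-\tfrac12|z_j(x)|^2\Big).$$

Whatever $U$ is, the first $jk$ answers are unchanged. Each later answer depends on $U$ only through $Qz_j(x)$. We choose $Q=Q_j$ by applying Lemma 8.1 to the next $k$ evaluations, and we put

$$z_{j+1}(x)=Q_j^{1/2}(z_j(x)-z^*)/a.$$

On $\mathcal E_{j+1}$ we have $|z_j(x)|\le\kappa\xi+\sqrt\kappa\,a\le2\zeta\rho$. Hence

$$\mathcal E_{j+1}\subset\{x:|z_j(x)|<\rho\},\tag{8.5}$$

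which gives the first property for $j+1$. At the $k$ new points, (8.2) gives

$$|z_j(x)-z^*|_{Q_j}\ge|u^Tz^*|/\sqrt\kappa=\xi\vartheta^{2k}>a.$$

Together with (8.5), this gives the second property.

**Lemma 8.2.** *If $c_0$ is sufficiently small, then $f_n\in\mathcal F_\delta$ for every $n$.*

**Proof.** Fix $x$ and $s\ne0$, and let $\varphi(t)=f_n(x+ts)$. Let $L_j$ be the linear part of $z_j$. For $j<n$ put

$$r_j(t)=|z_j(x+ts)|,\qquad w_j(r)=\log\frac{s^TL_j^T\hat Q_j(r)L_js}{|L_js|^2},\qquad m(t)=|s|^2\exp\sum_{j<n}w_j(r_j(t)).$$

We have $w_j=0$ on $[1,\infty)$ and $w_j=\log(a^2|L_{j+1}s|^2/|L_js|^2)$ on $[0,2\rho]$. By (8.3), $|w_j'(r)|\le\zeta/r$.

If $j<n$ is the largest index with $x+ts\in\mathcal E_j$, the sum telescopes by (8.5) and gives $m(t)=a^{2j}s^TL_j^T\hat Q_j(r_j(t))L_js$. Outside $\mathcal E_0$ we have $m(t)=|s|^2$. Thus (8.4) implies

$$(1-C\zeta)m(t)\le\varphi''(t)\le(1+C\zeta)m(t).\tag{8.6}$$

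In particular, $f_n$ is strictly convex for small $c_0$.

If the line $x+ts$ meets no $\mathcal E_j$ with $j<n$, then $\varphi$ is quadratic and $E=0$. Otherwise let $j^*<n$ be the largest index for which it meets $\mathcal E_{j^*}$, and let $t_0$ minimize $r_{j^*}$. Terms with $j>j^*$ vanish, and $r_j(t_0)<\rho$ for $j<j^*$. We claim that

$$|(\log m)'(t)|\le\frac{2\zeta}{|t-t_0|},\qquad|\log m(t)-\log m(2t_0-t)|\le2\zeta.\tag{8.7}$$

The shells $\{2\rho<|z_j|<1\}$ are disjoint by (8.5), so at most one term contributes to $(\log m)'(t)$. For this term $r_j(t_0)\le r_j(t)$, whence $|t-t_0||L_js|\le2r_j(t)$. Since $|r_j'|\le|L_js|$, the first inequality follows.

For the second, let $t'=2t_0-t$. We have $r_{j^*}(t')=r_{j^*}(t)$. For $j<j^*$ we have $|r_j(t)-r_j(t')|\le2r_j(t_0)<2\rho$, so the $j$-th term changes by at most $\zeta$. Since $4\rho<1$, it can change only if one of the two points lies in the $j$-th shell. This happens for at most two indices, which proves (8.7).

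Let $t_1$ be an endpoint of $[0,1]$ farthest from $t_0$, and put $\ell(t)=\log(|t_1-t_0|/|t-t_0|)$, which is nonnegative on $[0,1]$. By (8.6) and (8.7), $|\log(\varphi''(t)/m(t_1))|\le C\zeta(1+\ell(t))$. For small $c_0$ this implies

$$|\varphi''(t)-m(t_1)|\le C\zeta\,m(t_1)\,e^{\ell(t)/2}.$$

Considering the cases $|t_1-t_0|\ge2$ and $|t_1-t_0|<2$ separately, we find $\int_0^1e^{\ell/2}dt\le4$. Since $\int_0^1(2t-1)\,dt=0$, formulas (2.3) give $|E|\le C\zeta m(t_1)$ and $b\ge(1-C\zeta)m(t_1)$. These constants do not depend on $c_0$, so (2.1) holds when $c_0$ is small. □

### 8.2 Optimality of the method

**Theorem 8.1.** *Let $N\ge3$, $0<\delta<1$, $0<\varepsilon\le1/2$ and $\Omega\ge8N$. Suppose that a deterministic method, which may know $\delta$, $\Delta$ and $\Omega$, reaches $f(x)-f^*\le\varepsilon\Delta$ within $n^*$ evaluations on every problem (1.1) with $f\in\mathcal F_\delta$. Then*

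$$n^*\ge c\Big(N+\frac{\log(1/\varepsilon)}{\Gamma(\delta N)}\Big)$$

*with an absolute constant $c>0$.*

**Proof.** (i) Apply Lemma 8.1 with $\vartheta=1-1/(4N)$ to

$$f(x)=\tfrac12x^TQx-\kappa^{-1/2}e_1^Tx,\qquad x_0=0,\qquad\Delta=f(0)-f^*=1/(2\sqrt\kappa).$$

Condition (1.1) holds, because $\sqrt\kappa\le8N$. The first $k$ points are orthogonal to $u$. At each of them, the Schwarz inequality and (8.2) give

$$f(x)-f^*\ge\frac{(u^Tx^*)^2}{2u^TQ^{-1}u}=\vartheta^{4k}\Delta>\frac\Delta2 .$$

Hence $n^*>k\ge N/4$.

(ii) Now use the functions $f_n$ and the parameters of Section 8.1. The minimizer of $f_n$ is the center of $\mathcal E_n$, which lies in the unit ball. Thus $f_n(x_0)-f_n^*\le g(x_0)^T(x_0-x^*)\le6=\Delta$. Also $V(x_0+v,x_0)=1/2$ for $|v|=1$, so (1.1) holds for every $\Omega\ge12$.

By convexity, $f_n-f_n^*\ge a^{2n}/2$ outside the interior of $\mathcal E_n$. Therefore

$$n^*>nk\qquad\text{whenever}\quad a^{2n}>12\varepsilon.\tag{8.8}$$

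From the definition of $a$,

$$\log\frac1a\le C\Big(1+\log\frac1\delta+\frac{N\log(1+2\nu)}\nu+N\log\Big(1+\frac1\nu\Big)\Big)\le CN\,\Gamma(\nu).$$

For the first two terms we used $N\log(1+1/\nu)\ge\log(1+1/\delta)$. The third term is estimated separately for $\nu\le1$ and $\nu>1$.

Since $N\Gamma(\nu)\ge\log^22$, relation (8.8) gives $n^*\ge c\log(1/\varepsilon)/\Gamma(\nu)-CN$. Combining this with part (i) proves the theorem. □

## 9 Conclusions

The asymmetry of $S^TY$, which serves in [20] as a practical switching criterion, also determines an oracle complexity. For $\delta$ bounded away from one, the optimal deterministic cost of a digit on $\mathcal F_\delta$ is of order $1/\Gamma(\delta N)$. The cost stays bounded up to $\delta$ of order $1/N$. For every fixed $\delta<1$ it remains below the cutting-plane cost by a factor of order $\log N$.

The method is a theoretical one. It needs $\delta$ and $\Delta$, stores a full matrix and is analyzed in exact arithmetic, and its constants grow as $\bar\delta\to1$. We have not determined whether the doubly logarithmic term in (1.2) is necessary, or whether randomization can help.

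## References

[1] A.A. Ahmadi, A. Chaudhry, J. Zhang: *Higher-order Newton methods with polynomial work per iteration*, Adv. Math. 452 (2024) 109808.

[2] Z. Allen-Zhu, L. Orecchia: *Linear coupling: an ultimate unification of gradient and mirror descent*, Proc. ITCS, 2017.

[3] H.H. Bauschke, J. Bolte, M. Teboulle: *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res. 42 (2017) 330-348.

[4] R.P. Brent: *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal. 10 (1973) 327-344.

[5] R.H. Byrd, J. Nocedal: *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26 (1989) 727-739.

[6] R.H. Byrd, J. Nocedal, R.B. Schnabel: *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Programming 63 (1994) 129-156.

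[7] T. Figiel, J. Lindenstrauss, V.D. Milman: *The dimension of almost spherical sections of convex bodies*, Acta Math. 139 (1977) 53-94.

[8] L. Forzani, D. Maldonado: *Properties of the solutions to the Monge–Ampère equation*, Nonlinear Anal. 57 (2004) 815-829.

[9] Q. Jin, R. Jiang, A. Mokhtari: *Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search*, Proc. NeurIPS, 2024.

[10] L.G. Khachiyan: *Rounding of polytopes in the real number model of computation*, Math. Oper. Res. 21 (1996) 307-320.

[11] J. Kumada, N. Marumo, A. Takeda: *Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence*, arXiv:2612.45875.

[12] S. Kwapień: *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. 44 (1972) 583-595.

[13] A.S. Nemirovsky: *Information-based complexity of linear operator equations*, J. Complexity 8 (1992) 153-175.

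[14] A.S. Nemirovsky, D.B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Yu. Nesterov: *Rounding of convex sets and efficient gradient methods for linear programming problems*, Optim. Methods Softw. 23 (2008) 109-128.

[16] Yu. Nesterov: *Universal gradient methods for convex optimization problems*, Math. Programming 152 (2015) 381-404.

[17] M. Obozov, A. Gasnikov: *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288.

[18] J.D. Pearson: *Variable metric methods of minimisation*, Comput. J. 12 (1969) 171-178.

[19] L. Slot, D. Steurer, M. Wiedmer: *Hesse's redemption: efficient convex polynomial programming*, arXiv:2511.03440.

[20] J. Vlček, L. Lukšan: *A limited-memory optimization method using the infinitely many times repeated BNS update and conjugate directions*, Report V-1245, Prague, ICS CAS, 2018.
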